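# Spectral Learning for Supervised Topic Models from One Word per Document

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral guarantee of Ren, Wang and Zhu for supervised latent Dirichlet allocation (sLDA) requires three words per document and a topic matrix of full column rank. Its sample size grows as the inverse tenth power of the smallest singular value. We show that the response variable can replace much of this requirement. Our algorithm modulates the word moments by Fourier characters of the response and solves a system of convolution equations. It needs linear independence only among topics whose regression coefficients are close. If the coefficients are $\gamma$-separated, it recovers *arbitrary* topics from *one word per document*, with no dependence on their singular values or on the vocabulary size in the sample bound. For a fixed Dirichlet concentration and noise level $\sigma$, that bound is a polynomial times $\exp(4\pi^2\sigma^2/\gamma^2)$. We prove that this factor is necessary, including the constant $4\pi^2$. With no assumption on the coefficients, the same theorem lowers the exponent ten to four in the accuracy term and to six in the remaining term.

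## 1 Introduction

Latent Dirichlet allocation (LDA) [2] describes each document as a mixture of $k$ topics. Supervised LDA [3] adds a numerical response, such as a rating, which depends linearly on the mixture. The likelihood of either model is hard to maximize. Spectral methods [4, 5] avoid that problem by decomposing moments of the data.

Ren, Wang and Zhu [1] developed such methods for sLDA. Let $\sigma_*$ be the smallest singular value of their canonical matrix, whose columns are the weighted topics with the regression coefficients appended. Their joint method takes the concentration and the noise level as inputs. For a homogeneous prior, and up to logarithms, it needs
$$N\gtrsim \sigma_*^{-10}\max(\varepsilon^{-2},k^3)\tag{1}$$
documents of at least three words. The response contributes a single row to the matrix. Consequently the bound is void when $k$ exceeds the vocabulary size by more than one, however informative the response may be.

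In this paper we extract many rows from the response, one block for each frequency in a band. We obtain the following results for a fixed concentration.

- **A general recovery theorem** (Theorem 1). It replaces $\sigma_*$ by the smallest singular value of the enlarged matrix. Its simplest case improves (1) to $\max(\sigma_*^{-4}\varepsilon^{-2},k^3\sigma_*^{-6})$.
- **Recovery without full rank** (Corollaries 1 and 2). One word suffices for arbitrary topics with separated coefficients. Three words suffice when topics with nearby coefficients are linearly independent.
- **A lower bound** (Theorem 2). For arbitrary topics with $\gamma$-separated coefficients, a sample size polynomial in $1/\gamma$ is possible exactly when $\sigma=O(\gamma\sqrt{\log(1/\gamma)})$. Longer documents do not move this threshold.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithm and its guarantees, Section 5 the lower bound, and Section 6 the computation of the moments. Section 7 concludes. The longer proofs are in the appendices.

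## 2 Related Work

For linearly independent topics, Anandkumar et al. [4] learn LDA from three words per document. Their sample size has the inverse sixth power of the smallest singular value, multiplied by a polynomial in $k$. The supervised methods of [1] build on the tensor power method [5]. Jiang [6] removes the need to know the concentration and proves asymptotic normality of the regression estimates. That work also assumes three words and full rank.

Without full rank, existing results use longer documents. Do et al. [7] convert Dirichlet moments of every order into mixture moments and identify LDA from $2k-1$ words. Nguyen and Ho [8] show that $2k$ words are necessary and sufficient when the concentration is unknown. At a fixed document length, their worst-case rates contain the inverse topic separation raised to a power linear in $k$. In our bounds neither the document length nor any exponent depends on $k$.

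Several ingredients are borrowed. Proposition 1 is a differentiated form of the Markov–Krein identity of Cifarelli and Regazzini [9], written in the manner of Steutel's equation for infinitely divisible densities [10]. At frequency zero it reduces to the moment identities of [4, 7]. Reweighting moments by characters appears in Fourier PCA [11]. Proposition 2 adapts Ingham's argument [13]. The critical bandwidth $2\pi/\gamma$ is that of super-resolution [12], and a $\sqrt{\log k}$ threshold is known for Gaussian mixtures [14]. Diagonalizing a random combination of whitened slices follows [4, 15], and the confidence boosting is the median device described in [16].

The main new step is a stability estimate for inverting the Markov–Krein relation on a bounded frequency band (Lemmas 1 and 2). Theorem 2 shows that its cost is essentially unavoidable.

## 3 Preliminaries

### 3.1 Supervised LDA

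We use the model of [1]. There are $k\ge2$ topics $\mu_1,\dots,\mu_k$, each a probability vector in $\mathbb R^V$. A document draws $h\sim\mathrm{Dir}(\alpha)$. Given $h$, its words $x_1,x_2,\dots$ are independent one-hot vectors with mean $\sum_i h_i\mu_i$. Its response is
$$y=T+\sigma\xi,\qquad T=\eta^\top h,$$
where $\xi$ is an independent standard Gaussian. Put $\alpha_0=\sum_i\alpha_i$ and $p_i=\alpha_i/\alpha_0$.

As in the joint method of [1], the algorithm is given $k$, $\alpha_0$ and $\sigma$. We scale the response so that $|\eta_i|\le1$ and $\sigma\le1$.

### 3.2 Tensors and convolutions

For tensor-valued functions on $[0,\infty)$, let
$$(X*Y)(t)=\int_0^tX(u)\otimes Y(t-u)\,du.$$
The values of $X*Y$ on $[0,L]$ depend only on the values of $X$ and $Y$ there. We write $\mathcal L$ for the Laplace transform and $\operatorname{Sym}$ for the average of a tensor over all permutations of its modes.

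### 3.3 Notations

The norm $\|\cdot\|$ is the Euclidean norm of all entries of a vector, tensor or family of matrices. The operator norm is $\|\cdot\|_{\rm op}$, and $\mathrm i=\sqrt{-1}$. Let
$$v_i=(1,\mu_i,\eta_i)\in\mathbb R^{V+2},\qquad \bar v=\sum_ih_iv_i,\qquad g=\min_{i\ne l}\|v_i-v_l\|.$$
The constant coordinate has index $0$. Note that $\|v_i\|^2\le3$ and $g\le3$. The quantity $\sigma_*$ in (1) is the $k$-th singular value of the matrix with columns $\sqrt{p_i/(\alpha_0+1)}\,(\mu_i,\eta_i)$.

We use $m=2d+1$ words per document, where $d\ge0$. The positive constants $c,C$ depend only on $\alpha_0$ and $d$, and may change from line to line.

## 4 A Response-Modulated Spectral Method

### 4.1 Moments of observable variables

**Definition 1.** For $t>0$ let
$$M_j(t)=\mathbb E[\bar v^{\otimes j}e^{\mathrm itT}],\qquad F_j(t)=\frac{t^{\alpha_0+j-1}}{\Gamma(\alpha_0)}M_j(t)\qquad(j\ge0),$$
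$$K_j(t)=t^{j-1}\sum_i\alpha_iv_i^{\otimes j}e^{\mathrm it\eta_i}\qquad(j\ge1).$$

The moments $M_j$ can be estimated without bias. Let $\tilde y=y+\mathrm i\sigma\zeta$, with $\zeta$ an auxiliary standard Gaussian. Define $\widehat M_j(t)$ as the average over documents of
$$\operatorname{Sym}\,\mathbb E_\zeta\big[(1,x_1,\tilde y)\otimes\cdots\otimes(1,x_j,\tilde y)\,e^{\mathrm it\tilde y}\big].\tag{2}$$
Given $h$, the variable $\tilde y-T$ is a rotation-invariant complex Gaussian independent of the words. The mean value property gives $\mathbb E[\tilde y^be^{\mathrm it\tilde y}\mid h]=T^be^{\mathrm itT}$, so $\mathbb E\widehat M_j=M_j$.

The functions $K_j$ display the parameters. They are linked to the moments as follows (Appendix C.1).

**Proposition 1.** We have $\mathcal LF_0(z)=\prod_i(z-\mathrm i\eta_i)^{-\alpha_i}$ for $\operatorname{Re}z>0$, and for $j\ge1$,
$$F_j=\sum_{l=1}^j\binom{j-1}{l-1}\operatorname{Sym}(K_l*F_{j-l}).\tag{3}$$

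We form $\widehat F_j$ from $\widehat M_j$ and solve (3) for $\widehat K_1,\dots,\widehat K_m$, as described in Section 6. Then $\widehat D(t)=\widehat K_m(t)/(\alpha_0t^{m-1})$ estimates
$$D(t)=\sum_ip_iv_i^{\otimes m}e^{\mathrm it\eta_i}.$$
We extend $\widehat D$ to $t=0$ by continuity, where it is real, and to $t<0$ by complex conjugation.

Recovering $D$ on $[0,L]$ in this way uses no frequency above $L$. This matters because removing the Gaussian noise at frequency $t$ multiplies the variance by $e^{\sigma^2t^2}$.

### 4.2 Simultaneous diagonalization

Fix an integer $L\ge1$. Let $\Phi$ be the matrix with columns
$$\sqrt{p_i}\,(1,e^{\mathrm i\eta_i},\dots,e^{\mathrm iL\eta_i})\otimes v_i^{\otimes d},\qquad i=1,\dots,k.$$
Its first row, indexed by the basis vector $e_0$, is $(\sqrt{p_1},\dots,\sqrt{p_k})$.

For each coordinate $w$ of $\mathbb R^{V+2}$, form a block matrix $B_w$ with blocks indexed by $t,t'\in\{0,\dots,L\}$. Block $(t,t')$ is $D(t-t')$ with its last index fixed to $w$, reshaped as a square matrix. Then
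$$B_w=\Phi\operatorname{diag}(v_{1w},\dots,v_{kw})\Phi^*,\qquad B_0=\Phi\Phi^*.$$
If $\Phi$ has rank $k$, whitening by $B_0$ gives commuting Hermitian matrices whose joint eigenvalues are the $v_i$. We define the Hermitian matrices $\widehat B_w$ from $\widehat D$ in the same way.

### 4.3 Parameter recovery algorithm

**Algorithm 1.** Input parameters: $k,\alpha_0,\sigma,d,L,\delta$. Put $n_\delta=\lceil18\log(2/\delta)\rceil$.

1. Split the $N$ documents into $n_\delta$ equal groups. In each group, compute $\widehat D(0),\dots,\widehat D(L)$ to accuracy $N^{-1/2}$ and form the family $\widehat B=(\widehat B_w)_w$.
2. Keep the family that is the center of the smallest ball containing more than half of the families.
3. From the top $k$ eigenpairs of $\widehat B_0$, form $W$ with $W^*\widehat B_0W=I_k$. Set $\widehat A_w=W^*\widehat B_wW$ and $\hat b=W^*\widehat B_0e_0$. Write $\mathcal R(u)=(u^*\widehat A_wu)_w$.
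4. For $n_\delta$ independent standard Gaussian vectors $\theta$, compute an orthonormal eigenbasis of $\sum_w\theta_w\widehat A_w$. Keep the basis $(\hat u_i)$ that minimizes $\sum_{i,w}\|(\widehat A_w-\mathcal R(\hat u_i)_w)\hat u_i\|^2$.
5. Replace each $\hat u_i$ by a unit vector $u$ minimizing $\sum_w\|(\widehat A_w-\mathcal R(\hat u_i)_w)u\|^2$. Do this twice.
6. Output $\hat v_i=\mathcal R(\hat u_i)$ and $\hat\alpha_i=\alpha_0|\hat u_i^*\hat b|^2$.

### 4.4 Sample complexity analysis

**Theorem 1.** Suppose $\sigma_k(\Phi)\ge s$, where $0<s\le1$. Let $\varepsilon,\delta\in(0,1)$ and
$$\mathcal A=L^{2\alpha_0+6}(1+\sigma^2L)^{2\alpha_0+4d+6}e^{\sigma^2L^2}.$$
Run Algorithm 1 on $N$ independent documents of at least $2d+1$ words, where
$$N\ge C\,\mathcal A\,\frac{\log(2/\delta)}{s^4}\max\Big(\frac1{\varepsilon^2},\frac{k^4}{g^2}\Big).$$
With probability at least $1-\delta$, there is a permutation $\pi$ such that for every $i$,
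$$\|v_i-\hat v_{\pi(i)}\|\le\varepsilon,\qquad \Big|\sqrt{\alpha_i}-\sqrt{\hat\alpha_{\pi(i)}}\Big|\le\frac{3\sqrt{\alpha_0}\,\varepsilon}{g}.$$
The expected running time, in real arithmetic, is polynomial in $N$, $k$, $L$ and $V^{2d+1}$.

The proof is in Appendix A. To apply the theorem we need a lower bound on $\sigma_k(\Phi)$. By a *window* we mean a nonempty set $\{i:\eta_i\in J\}$, where $J$ is an open interval of length $\gamma\le2$.

**Proposition 2.** Suppose that for every window the matrix with columns $\mu_i^{\otimes d}$ has full column rank and singular values in $[a,\kappa a]$. Let
$$q=\max(1,\lceil\log\kappa\rceil),\qquad L=2\big\lceil q\kappa^{1/q}\pi/\gamma\big\rceil+2.$$
Then $\sigma_k(\Phi)\ge a\sqrt{p_{\min}}$.

The proof is in Appendix C.2. If the coefficients are $\gamma$-separated, every window is a singleton. We may then take $d=0$ and $a=\kappa=1$, which gives $L\le2\pi/\gamma+4$. Also $g\ge\gamma$.

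**Corollary 1 (one word, arbitrary topics).** Suppose $|\eta_i-\eta_l|\ge\gamma$ for all $i\ne l$, and $\sigma^2\le\gamma$. The conclusion of Theorem 1 holds for one-word documents when
$$N\ge C\,\gamma^{-2\alpha_0-6}\,e^{4\pi^2\sigma^2/\gamma^2}\,\frac{\log(2/\delta)}{p_{\min}^2}\max\Big(\frac1{\varepsilon^2},\frac{k^4}{\gamma^2}\Big).$$

The condition $\sigma^2\le\gamma$ only simplifies $\mathcal A$; Theorem 1 applies without it. Taking $d=1$ permits close or equal coefficients. In that case $g\ge\min(\gamma,a)$.

**Corollary 2 (three words, local independence).** Suppose the topics in every window are linearly independent, with singular values in $[a,\kappa a]$, and $\sigma\log(e\kappa)\le\gamma$. The conclusion of Theorem 1 holds for three-word documents when
$$N\ge C\Big(\frac{\log(e\kappa)}{\gamma}\Big)^{2\alpha_0+6}\frac{\log(2/\delta)}{a^4p_{\min}^2}\max\Big(\frac1{\varepsilon^2},\frac{k^4}{\min(\gamma,a)^2}\Big).$$

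Both corollaries allow $k$ to be much larger than $V$. For identifiability alone, no input parameter is needed (Appendix C.3).

**Proposition 3.** Among sLDA models with at least two topics and pairwise distinct coefficients, the law of $(x_1,y)$ determines $k$, $\sigma$ and, up to permutation, all the triples $(\alpha_i,\mu_i,\eta_i)$.

### 4.5 Sample complexity comparison

Theorem 1 also applies under the hypotheses of [1]. Take $d=L=1$. The canonical matrix of [1], multiplied by $\sqrt{\alpha_0+1}$, consists of rows of $\Phi$, so we may take $s=\sigma_*$. Applying that matrix to $e_i/\sqrt{p_i}-e_l/\sqrt{p_l}$ gives $g^2\ge\sigma_*^2/p_{\max}$. For $\alpha=(1/k,\dots,1/k)$, the requirement (1) therefore improves to
$$N\ge C\log(2/\delta)\max\big(\sigma_*^{-4}\varepsilon^{-2},\;k^3\sigma_*^{-6}\big),$$
with no separation assumption on $\eta$. For larger $L$ the gain is unbounded, since the corollaries remain valid when $\sigma_*=0$.

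## 5 A Lower Bound

**Theorem 2.** Fix $\alpha_0>0$. Let $\gamma$ be sufficiently small, let $\gamma\le\sigma\le\gamma^{6/7}$, and put $\Lambda=4\pi^2\sigma^2/\gamma^2$. There are two sLDA models with the same $\alpha_0$, $\sigma$ and $k\le1/\gamma$, each with $p_{\min}\ge c\gamma$ and $\gamma$-separated coefficients in $[-1,1]$, for which the following holds.

Suppose an estimator recovers all coefficients within $\gamma/10$, up to permutation, with probability at least $2/3$ under both models. Then, whatever the document length,
$$N\ge c\min\big(\gamma^{6-2\alpha_0}e^{\Lambda},\;\gamma^{3-\alpha_0}e^{2\Lambda}\big).$$

The proof is in Appendix B.

**Remark 1.** For such models Corollary 1 uses $C\gamma^{-2\alpha_0-14}e^{\Lambda}$ documents. Thus the constant $4\pi^2$ is exact, and the degree of the polynomial must grow linearly with $\alpha_0$. When $e^\Lambda\ge\gamma^{-\alpha_0}$, the two bounds differ by at most $C\gamma^{-20}$, so the coefficient $2$ of $\alpha_0$ is also exact.

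**Remark 2.** An estimator can add noise to the responses, so increasing $\sigma$ never makes the problem easier. For this class, the sample complexity is therefore polynomial in $1/\gamma$ if and only if $\sigma=O(\gamma\sqrt{\log(1/\gamma)})$.

## 6 Moment Computation

We solve the empirical version of (3) by power series. Write
$$\widehat F_j=\sum_{b\ge0}\frac{\mathrm i^bf_{j,b}\,t^{\alpha_0+j+b-1}}{\Gamma(\alpha_0+j+b)},\qquad \widehat K_j=\sum_{b\ge0}\frac{\mathrm i^bc_{j,b}\,t^{j+b-1}}{(j+b-1)!}.$$
Here $f_{j,b}$ is $\Gamma(\alpha_0+j+b)/(\Gamma(\alpha_0)\,b!)$ times the average of (2), with $e^{\mathrm it\tilde y}$ replaced by $\tilde y^b$. Its entries are real, and are computed from Hermite polynomials of the responses. Also $f_{0,0}=1$.

The functions $t^{a-1}/\Gamma(a)$ form a convolution semigroup in $a$. Hence (3) becomes the triangular recursion
$$f_{j,b}=\sum_{l=1}^j\sum_{b'=0}^b\binom{j-1}{l-1}\operatorname{Sym}(c_{l,b'}\otimes f_{j-l,b-b'}),\tag{4}$$
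which determines the symmetric tensors $c_{j,b}$.

Let $Y=1+\max|y|$ over the sample, and $R_b=Y+\sqrt{m+b}$. Gaussian moment bounds give $\|f_{j,b'}\|\le(CR_b)^{j+b'}$ for $j\le m$ and $b'\le b$. Induction in (4) then gives $\|c_{j,b'}\|\le(C'R_b)^{j+b'}$. Indeed, when $C'/C$ is large, the earlier terms form a geometric sum that is a small fraction of this bound.

It follows that $\widehat K_j/t^{j-1}$ is entire and that termwise convolution is justified. For $t\le L$ and $b\ge C(LY+L^2)$, the $b$-th term of $\widehat D(t)$ has norm at most $C2^{-b}$. So $O(LY+L^2+\log N)$ terms give the accuracy required in step 1. Since $Y$ has Gaussian tails and the other steps are linear algebra, the running time claim of Theorem 1 follows.

## 7 Conclusions and Discussions

The response in sLDA separates topics whose coefficients differ by roughly the noise level, and the words need only distinguish the rest. This gives polynomial guarantees without full rank, and a sharp noise threshold for one-word documents.

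Our finite-sample results assume that $\alpha_0$ and $\sigma$ are known. Proposition 3 shows that both are identifiable, but gives no rate. We have not optimized the absolute polynomial exponents, and we report no experiments.

## References

[1] Y. Ren, Y. Wang, J. Zhu. Spectral learning for supervised topic models. arXiv:1602.06025, 2016.

[2] D. Blei, A. Ng, M. Jordan. Latent Dirichlet allocation. *JMLR*, 2003.

[3] D. Blei, J. McAuliffe. Supervised topic models. *NIPS*, 2007.

[4] A. Anandkumar, D. Foster, D. Hsu, S. Kakade, Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. arXiv:1204.6703, 2012.

[5] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[6] Z. Jiang. Moment-based inference for regression with latent Dirichlet covariates. arXiv:2605.30718, 2026.

[7] D. Do, S. Chakraborty, J. Terhorst, X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441, 2025.

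[8] V. Nguyen, N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741, 2026.

[9] D. M. Cifarelli, E. Regazzini. Distribution functions of means of a Dirichlet process. *Ann. Statist.*, 1990.

[10] F. Steutel, K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Dekker, 2004.

[11] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[12] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

[13] A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 1936.

[14] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, M. Zaheer. A Fourier approach to mixture learning. *NeurIPS*, 2022.

[15] H. He, D. Kressner. Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248, 2022.

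[16] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[17] F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

## Appendix A: Proof of Theorem 1

Appendix A.1 proves stability of the convolution equations. Appendix A.2 analyzes the linear algebra, Appendix A.3 bounds the sampling error, and Appendix A.4 combines them.

### A.1 Perturbation lemmas

Put $n=\lfloor\alpha_0\rfloor+1$. For functions on $[0,L]$ define
$$[X]_0=\int_0^L\|X(t)\|\,dt,\qquad [X]_j=\sup_{0<t\le L}\frac{\|X(t)\|}{t^{j-1}}\quad(j\ge1).$$
Direct integration gives $[X*Y]_{j+l}\le[X]_j[Y]_l$ for all integers $j,l\ge0$.

**Lemma 1 (division by $F_0$).** Convolution with $F_0$ is injective on $L^1[0,L]$. Moreover, let $0\le j\le m$, and let $\mathcal E$ be smooth with $\|\mathcal E^{(l)}\|\le\tau$ on $[0,L]$ for $0\le l\le n$. If $j=0$, assume $\mathcal E(0)=0$. Then there is a function $e$ with
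$$F_0*e=\frac{t^{\alpha_0+j-1}}{\Gamma(\alpha_0)}\mathcal E,\qquad [e]_j\le CL^{n+1/2}\tau.$$

*Proof.* Let $\chi_b(t)=t^{b-1}e^{-t}/\Gamma(b)$, so that $\mathcal L\chi_b=(z+1)^{-b}$. On $\operatorname{Re}z>0$, consider
$$R(z)=\prod_i\Big(\frac{z-\mathrm i\eta_i}{z+1}\Big)^{\alpha_i}.$$
It is analytic and bounded by $2^{\alpha_0/2}$. Expanding its logarithm for $|z+1|\ge3$ shows that $|R(z)-1|\le C/|z+1|$ throughout the half-plane. The constant depends on $\alpha$ only through $\alpha_0$.

By the Paley–Wiener theorem, $R-1=\mathcal Lr$ with $\|r\|_{L^2(0,\infty)}\le C$. Proposition 1 and Cauchy–Schwarz give
$$F_0+F_0*r=\chi_{\alpha_0},\qquad [r]_0\le C\sqrt L.\tag{5}$$
Let $\beta=n-\alpha_0\in(0,1]$. The operator $(1+\partial_t)^n$ undoes convolution with $\chi_n=\chi_\beta*\chi_{\alpha_0}$. So convolution with $\chi_\beta$ or $\chi_{\alpha_0}$ is injective, and by (5) so is convolution with $F_0$.

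Put $\psi=t^{\alpha_0+j-1}\mathcal E/\Gamma(\alpha_0)$. A change of variables gives $\chi_\beta*\psi=t^{n+j-1}Z(t)$, where
$$Z(t)=\frac1{\Gamma(\alpha_0)\Gamma(\beta)}\int_0^1u^{\alpha_0+j-1}(1-u)^{\beta-1}e^{-(1-u)t}\mathcal E(ut)\,du.$$
The derivatives of $Z$ up to order $n$ are bounded by $C\tau$. The derivatives of $t^{n+j-1}Z$ of order less than $n$ vanish at zero. For $j=0$ this uses $Z(0)=0$.

Therefore $X=(1+\partial_t)^n(t^{n+j-1}Z)$ satisfies $\chi_n*X=\chi_\beta*\psi$, and injectivity gives $\chi_{\alpha_0}*X=\psi$. By Leibniz's rule, $\|X(t)\|\le CL^nt^{j-1}\tau$ for $j\ge1$, and $\|X(t)\|\le CL^{n-1}\tau$ for $j=0$. In both cases $[X]_j\le CL^n\tau$. By (5), $e=X+r*X$ has the required properties. ∎

**Lemma 2 (stability).** Let
$$\tau=\max_{0\le j\le m}\ \max_{0\le l\le n}\ \sup_{[0,L]}\|(\widehat M_j-M_j)^{(l)}\|.$$
If $L^{n+1/2}\tau\le c$, then $\sup_{[0,L]}\|\widehat D-D\|\le CL^{n+1/2}\tau$.

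*Proof.* We have $\widehat M_0(0)=M_0(0)=1$. Lemma 1 gives $\widehat F_j=F_j+F_0*e_j$ with $[e_j]_j\le\rho:=CL^{n+1/2}\tau$. We may assume $\rho\le1/2$.

For $j\ge1$ define
$$Q_j=K_j+\sum_{1\le l<j}\binom{j-1}{l-1}\operatorname{Sym}(K_l*Q_{j-l}).$$
By (3) and induction, $F_j=F_0*Q_j$. Since $[K_j]_j\le\alpha_03^{j/2}$, we also have $[Q_j]_j\le C$.

Let $X_j=\widehat K_j-K_j$. Section 6 shows that $[X_j]_j<\infty$. Subtract (3) from its empirical version and cancel $F_0$. This gives
$$e_j=X_j+(K_j+X_j)*e_0+\sum_{1\le l<j}\binom{j-1}{l-1}\operatorname{Sym}\big(X_l*(Q_{j-l}+e_{j-l})+K_l*e_{j-l}\big).$$
Hence $(1-\rho)[X_j]_j\le C\rho+C\sum_{l<j}[X_l]_l$. Induction gives $[X_m]_m\le C\rho$, which is the claim. ∎

### A.2 Decomposition accuracy

**Lemma 3 (whitening).** Suppose $\|\widehat B-B\|\le s^2\Delta/7$ with $\Delta\le1$. There is a unitary matrix $U=(u_1,\dots,u_k)$ such that, with $A_w=U\operatorname{diag}(v_{iw})_iU^*$,
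$$\|\widehat A-A\|\le\Delta,\qquad\|\hat b-U\sqrt p\|\le\Delta.$$

*Proof.* By Weyl's inequality, $\|W\|_{\rm op}^2\le4/(3s^2)$. Put $\rho=4\Delta/21$, so that $\|W^*(\widehat B-B)W\|\le\rho$.

Take the polar decomposition $W^*\Phi=SU$. Then $S^2=W^*B_0W$, so $\|S-I\|\le\|S^2-I\|\le\rho$. Also $W^*B_wW=SA_wS$ and $\sum_wA_w^2\preceq3I$. Writing $SA_wS-A_w=(S-I)A_wS+A_w(S-I)$, we obtain
$$\|\widehat A-A\|\le\rho+\sqrt3\,\rho\,(2+\rho)\le\Delta.$$
Finally, $W^*B_0e_0=SU\sqrt p$. Thus $\|\hat b-U\sqrt p\|\le\rho+\|W\|_{\rm op}s^2\Delta/7\le\Delta$. ∎

**Lemma 4 (joint eigenvalues).** Suppose $\|\widehat A-A\|\le\Delta\le g/(250k^2)$. With probability at least $1-\delta/2$, after relabeling and a choice of phases, steps 4 and 5 give
$$\|\mathcal R(\hat u_i)-v_i\|\le4\Delta,\qquad\|\hat u_i-u_i\|\le9\Delta/g.$$

*Proof.* Let $E=\widehat A-A$.

*Step 4.* For an orthonormal basis $(\hat u_j)$, the matrix $P_{ji}=|\hat u_j^*u_i|^2$ is doubly stochastic. Define
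$$\mathcal T^2=\sum_{j,i}P_{ji}\|v_i-\mathcal R(\hat u_j)\|^2=\sum_{j,w}\|(A_w-\mathcal R(\hat u_j)_w)\hat u_j\|^2.$$
The square root of the criterion in step 4 differs from $\mathcal T$ by at most $\Delta$.

Consider one trial, and put $E_\theta=\sum_w\theta_wE_w$. With probability at least $0.9$,
$$\|E_\theta\|\le5\Delta,\qquad|\langle\theta,v_i-v_l\rangle|\ge\frac{\|v_i-v_l\|}{10k^2}\quad\text{for all }i,l.$$
This follows from Markov's inequality, the bound on the Gaussian density, and a union bound.

If $\lambda_j$ is the eigenvalue of $\hat u_j$, then $\sum_iP_{ji}(\langle\theta,v_i\rangle-\lambda_j)^2=\|E_\theta\hat u_j\|^2$. Put $\bar v_j=\sum_iP_{ji}v_i$. Then
$$\sum_iP_{ji}\|v_i-\bar v_j\|^2=\tfrac12\sum_{i,l}P_{ji}P_{jl}\|v_i-v_l\|^2\le100k^4\|E_\theta\hat u_j\|^2.$$
Also $\sum_j\|\mathcal R(\hat u_j)-\bar v_j\|^2\le\Delta^2$. Such a trial therefore has $\mathcal T\le51k^2\Delta$.

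With probability at least $1-\delta/2$ some trial is of this kind. The selected basis then has $\mathcal T\le53k^2\Delta\le g/4$. By Birkhoff's theorem on doubly stochastic matrices, we can relabel so that $\|\mathcal R(\hat u_i)-v_i\|\le g/4$ for every $i$.

*Step 5.* Fix $i$. Let $z$ be the current estimate, with $r=\|z-v_i\|\le g/4$, and let $u$ be the new vector. Put $P_l=|u^*u_l|^2$ and $d_l=\|v_l-v_i\|$. Comparing $u$ with $u_i$ in the minimization gives
$$\sum_lP_l\|v_l-z\|^2\le(r+2\Delta)^2.$$
For $l\ne i$ we have $\|v_l-z\|^2-r^2\ge d_l^2-2rd_l\ge d_l^2/2$. Hence
$$\sum_lP_ld_l^2\le8r\Delta+8\Delta^2.\tag{6}$$
It follows that
$$\|\mathcal R(u)-v_i\|\le\Delta+\sum_lP_ld_l\le\Delta+\frac{8r\Delta+8\Delta^2}{g}\le4\Delta.$$
In the second round $r\le4\Delta$, so (6) gives $1-P_i\le40\Delta^2/g^2$. For a suitable phase, $\|u-u_i\|^2\le2(1-P_i)\le81\Delta^2/g^2$. ∎

### A.3 Tail inequalities

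**Lemma 5.** For a group of $N'\ge C\mathcal A$ documents, $\|\widehat B-B\|^2\le C\mathcal A/N'$ with probability at least $2/3$.

*Proof.* Before symmetrization, the $l$-th derivative of (2) has at most $3^j$ nonzero entries. Up to a power of $\mathrm i$, each has the form
$$\mathbb E_\zeta[\tilde y^be^{\mathrm it\tilde y}]=e^{\mathrm ity+\sigma^2t^2/2}\,\mathbb E_\zeta(y-\mathrm i\sigma^2t+\mathrm i\sigma\zeta)^b,\qquad b\le j+l.$$
By unbiasedness and independence, for $j\le m$, $l\le n+1$ and $t\le L$,
$$\mathbb E\|(\widehat M_j-M_j)^{(l)}(t)\|^2\le C(1+\sigma^2L)^{2(m+n+1)}e^{\sigma^2L^2}/N'.$$
For $L\ge1$ we have $\sup_{[0,L]}\|X\|^2\le2\int_0^L(\|X\|^2+\|X'\|^2)$. Markov's inequality now shows that, with probability at least $2/3$, the quantity in Lemma 2 satisfies
$$\tau^2\le CL(1+\sigma^2L)^{2(m+n+1)}e^{\sigma^2L^2}/N'.$$
The hypothesis of Lemma 2 then holds because $N'\ge C\mathcal A$.

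By construction, $\|\widehat B-B\|\le(L+1)\sup_{[0,L]}\|\widehat D-D\|$. Lemma 2 gives the claim, since $2n+4\le2\alpha_0+6$ and $2(m+n+1)\le2\alpha_0+4d+6$. The truncation error in step 1 is absorbed in the constant. ∎

### A.4 Completing the proof

Set $\Delta=\min(\varepsilon/4,\,g/(250k^2))$. By Lemma 5 and the assumed sample size, each group's family is within $s^2\Delta/21$ of $B$ with probability at least $2/3$. By Hoeffding's inequality, more than half of the families are this close, except with probability $e^{-n_\delta/18}\le\delta/2$.

On that event, the ball selected in step 2 has radius at most $2s^2\Delta/21$ and contains one of these families. Its center therefore satisfies $\|\widehat B-B\|\le s^2\Delta/7$.

Lemmas 3 and 4 now apply. With total probability at least $1-\delta$, they give $\|\hat v_i-v_i\|\le4\Delta\le\varepsilon$ and
$$\big||\hat u_i^*\hat b|-\sqrt{p_i}\big|\le\Delta+9\Delta/g\le3\varepsilon/g.$$
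The running time was bounded in Section 6. ∎

## Appendix B: Proof of Theorem 2

### B.1 The two models

Give every topic the same word distribution. The words then carry no information, so it suffices to compare the laws of $y$.

Let $\beta=\min(1/2,\alpha_0/4)$ and $a=\alpha_0-2\beta$. Both models have two *outer* topics, with coefficients $\pm1$ and Dirichlet parameters $\beta$. The *inner* topics have total parameter $a$. Put
$$\lambda=\gamma^{1/3},\qquad\ell=\gamma(1+\gamma^{2/3}),\qquad\psi(u)=u+\tfrac\gamma4e^{-u^2/(2\lambda^2)}.$$
The inner topics are indexed by the points $u\in\ell\mathbb Z\cap[-\frac14,\frac14]$.

- In model 0 their coefficients are $u$, and their parameters are equal.
- In model 1 their coefficients are $\psi(u)$, and their parameters are proportional to $\psi'(u)$.

Since $|\psi'-1|\le\gamma^{2/3}/4$, both models are $\gamma$-separated. The inner coefficients lie in $[-\frac12,\frac12]$, the inner parameters are of order $\gamma$, and $k\le1/\gamma$. The coefficient $\psi(0)=\gamma/4$ is at distance at least $\gamma/4$ from every coefficient of model 0. An estimator as in the theorem therefore distinguishes the models.

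For model $\nu\in\{0,1\}$, let $T_\nu$ be the variable $\eta^\top h$ of the model formed by the inner topics alone. Write
$$\varphi_\nu(t)=\mathbb Ee^{\mathrm itT_\nu},\qquad f_\nu=\frac{t^{a-1}\varphi_\nu}{\Gamma(a)},\qquad G_\nu(t)=\sum_{\text{inner}}\alpha_ie^{\mathrm it\eta_i}.$$
Set $\omega=2\pi/\ell-\gamma^{-2/3}$ and $\rho=\exp(-\gamma^{-1/3}/2)$.

### B.2 Low frequencies

For $0\le t\le\omega$, consider the entire function
$$H_t(u)=\psi'(u)e^{\mathrm it\psi(u)}-e^{\mathrm itu}.$$
It is the derivative of $\int_u^{\psi(u)}e^{\mathrm itv}dv$, so its integral over $\mathbb R$ vanishes. Since $t\gamma\le2\pi$, on the strip $|\operatorname{Im}u|\le\lambda$ we have
$$|H_t(u)|\le Ce^{t|\operatorname{Im}u|}e^{-(\operatorname{Re}u)^2/(4\lambda^2)}.$$
Shifting the contour by $\pm\mathrm i\lambda$ bounds its Fourier transform at $2\pi j/\ell$, $j\ne0$, by $Ce^{-\lambda(2\pi|j|/\ell-t)}$. Poisson summation gives
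$$\Big|\ell\sum_{u\in\ell\mathbb Z}H_t(u)\Big|\le C\rho^2.$$
The terms with $|u|>1/4$ contribute at most $Ce^{-c\gamma^{-2/3}}$. The case $t=0$ compares the normalizing constants of the two models. We conclude that $|G_1-G_0|\le C\rho^2$ on $[0,\omega]$.

Let $q=(G_1-G_0)/t$. Since $G_0(0)=G_1(0)$ and $|G_\nu'|,|G_\nu''|\le a$, the function $q$ is bounded and $a$-Lipschitz. We have $|q|\le C\rho$ on $[\rho,\omega]$, and hence on $[0,\omega]$.

The Laplace transform of $(e^{\mathrm it\eta}-1)/t$ is $\log z-\log(z-\mathrm i\eta)$. Proposition 1 therefore gives $\mathcal Lf_1=\mathcal Lf_0\cdot e^{\mathcal Lq}$. Equivalently,
$$f_1-f_0=\sum_{j\ge1}\frac{f_0*q^{*j}}{j!}.$$
Using $|f_0|\le t^{a-1}/\Gamma(a)$, we obtain
$$|\varphi_1(t)-\varphi_0(t)|\le\sum_{j\ge1}\frac{(C\rho t)^j\,\Gamma(a)}{j!\,\Gamma(a+j)}\le\frac{C\rho}\gamma\qquad(0\le t\le\omega).\tag{7}$$

### B.3 High frequencies

Let $\operatorname{Re}z=\gamma^2$, and order the inner points $\mathrm i\eta_i$ by their distance from $z$. The nearest is at distance at least $\gamma^2$. The $(j+1)$-st is at distance at least $j\gamma/2$. Hence
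$$\log|\mathcal Lf_\nu(z)|\le C\gamma\Big(\log\gamma^{-2}+\sum_{1\le j\le2/\gamma}\log\frac2{j\gamma}\Big)\le C.$$
The constant coordinate of (3) with $j=1$ reads $tf_\nu=G_\nu*f_\nu$. By Plancherel's theorem on $(0,\infty)$,
$$\|e^{-\gamma^2t}t^a\varphi_\nu\|_{L^2}\le C\|e^{-\gamma^2t}G_\nu\|_{L^2}\le C/\gamma.$$
Cauchy–Schwarz then gives
$$\int_\omega^{\gamma^{-2}}|\varphi_\nu(t)|\,dt\le C\gamma^{a-2}.\tag{8}$$

The assumption $\sigma\le\gamma^{6/7}$ implies $\Lambda=o(\gamma^{-1/3})$ and $\sigma^2\omega^2\ge\Lambda-C$. Split the following integral at $\omega$ and $\gamma^{-2}$. Use (7) on the first part, (8) on the second, and $\sigma\ge\gamma$ on the third. For $b\in\{1,2\}$ this gives
$$I_b:=\int_{\mathbb R}|\varphi_1-\varphi_0|\,e^{-b^2\sigma^2t^2/2}\,dt\le C\gamma^{a-2}e^{-b^2\Lambda/2}.\tag{9}$$

### B.4 Completing the proof

By the aggregation property of the Dirichlet distribution,
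$$y=ST_\nu+(1-S)T_{\rm out}+\sigma\xi.$$
Here $S\sim\mathrm{Beta}(a,2\beta)$, and $T_{\rm out}$ is a $\mathrm{Beta}(\beta,\beta)$ variable rescaled to $[-1,1]$. The four variables are independent. Let $P_\nu$ be the density of $y$.

We have $P_0\ge c$ on $[-\frac78,\frac78]$. To see this, restrict to the event that $S$ and $|\sigma\xi|$ are at most $1/100$, and use the lower bound on the density of $T_{\rm out}$ on $[-0.9,0.9]$.

Now condition on $S$ and $T_{\rm out}$.

- If $S\ge1/2$, Fourier inversion bounds the difference of the conditional densities by $I_1$. The noiseless response lies in $[-\frac34,\frac34]$, so each conditional law has mass at most $Ce^{-c/\sigma^2}$ outside $[-\frac78,\frac78]$.
- If $S<1/2$, the $L^1$ distance of the conditional densities is at most that between the densities of $T_0+2\sigma\xi$ and $T_1+2\sigma\xi$. This follows by rescaling and adding independent noise. Fourier inversion on $[-1,1]$ and a Gaussian tail bound show that the distance is at most $I_2+Ce^{-c/\sigma^2}$.

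Thus $P_1-P_0=D_1+D_2$, where $D_1$ is supported on $[-\frac78,\frac78]$ and
$$|D_1|\le I_1,\qquad\|D_2\|_{L^1}\le I_2+Ce^{-c/\sigma^2}.$$
Comparing both densities with $(P_0+D_1)_+$ gives $(\sqrt{P_1}-\sqrt{P_0})^2\le2D_1^2/P_0+2|D_2|$. By (9) and $a\ge\alpha_0-1$,
$$\mathcal H^2:=\int(\sqrt{P_1}-\sqrt{P_0})^2\le C\big(\gamma^{2\alpha_0-6}e^{-\Lambda}+\gamma^{\alpha_0-3}e^{-2\Lambda}\big).$$
The total variation distance between the laws of $N$ documents is at most $\sqrt N\,\mathcal H$. A test with both error probabilities at most $1/3$ requires this distance to be at least $1/3$. Hence $N\ge1/(9\mathcal H^2)$. ∎

## Appendix C: Moments, Conditioning and Identifiability

### C.1 Proof of Proposition 1

Under the substitution $u=th$, the measure $\prod_iu_i^{\alpha_i-1}\Gamma(\alpha_i)^{-1}du$ on $(0,\infty)^k$ becomes $t^{\alpha_0-1}\Gamma(\alpha_0)^{-1}dt\,\mathrm{Dir}(dh)$. For $\operatorname{Re}z>0$ and small $\theta\in\mathbb R^{V+2}$, it follows that
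$$Z(\theta):=\int_0^\infty e^{-zt}\frac{t^{\alpha_0-1}}{\Gamma(\alpha_0)}\mathbb E\,e^{t\langle\theta,\bar v\rangle+\mathrm itT}dt=\prod_i\big(z-\mathrm i\eta_i-\langle\theta,v_i\rangle\big)^{-\alpha_i}.$$
The left side gives $\nabla^jZ(0)=\mathcal LF_j$. The right side gives
$$\nabla^j\log Z(0)=(j-1)!\sum_i\alpha_iv_i^{\otimes j}(z-\mathrm i\eta_i)^{-j}=\mathcal LK_j.$$
Differentiate $\nabla Z=Z\,\nabla\log Z$ a further $j-1$ times and invert the Laplace transform. This gives (3). ∎

### C.2 Proof of Proposition 2

Put $R_0=q\kappa^{1/q}\pi/\gamma$ and $R=L/2\ge R_0+1$. Let $H(u)=\cos^q(\pi u/\gamma)$ for $|u|<\gamma/2$, and $H=0$ elsewhere. It has $q$ derivatives in $L^2$. On its support it is a sum of orthogonal exponentials with frequencies at most $q\pi/\gamma$ in absolute value. Hence $\|H^{(q)}\|_{L^2}\le(q\pi/\gamma)^q\|H\|_{L^2}$.

For a unit vector $b\in\mathbb C^k$, set
$$P(t)=\sum_ib_i\mu_i^{\otimes d}e^{\mathrm it\eta_i},\qquad\Psi(u)=\sum_ib_i\mu_i^{\otimes d}H(u-\eta_i).$$
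For each $u$, the nonzero terms of $\Psi(u)$ belong to one window. Therefore
$$\|\Psi\|_{L^2}\ge a\|H\|_{L^2},\qquad\|\Psi^{(q)}\|_{L^2}\le\kappa a\|H^{(q)}\|_{L^2}\le aR_0^q\|H\|_{L^2}.$$
The support of $\Psi$ lies in $(-\pi,\pi)$. With $\widetilde H(t)=\int H(u)e^{\mathrm itu}du$, Parseval's identity gives
$$\sum_{t\in\mathbb Z}\Big(1-\frac{t^{2q}}{R^{2q}}\Big)|\widetilde H(t)|^2\|P(t)\|^2\ge2\pi a^2\|H\|_{L^2}^2\Big(1-\frac{R_0^{2q}}{R^{2q}}\Big).$$
The terms with $|t|>R$ are nonpositive. Also $|\widetilde H|^2\le\gamma\|H\|_{L^2}^2$ and $(R/R_0)^{2q}\ge1+2q/R_0$. Consequently
$$\sum_{|t|\le R}\|P(t)\|^2\ge\frac{2\pi a^2}{\gamma}\cdot\frac{2q}{R_0+2q}=\frac{4\pi a^2}{\pi\kappa^{1/q}+2\gamma}\ge a^2.$$
The last step uses $\kappa^{1/q}\le e$, $\gamma\le2$ and $e\pi+4<4\pi$.

Shifting $t$ by $R$ changes only the phases of the $b_i$. The vector $\mu_i^{\otimes d}$ is a subvector of $v_i^{\otimes d}$. Restoring the weights $\sqrt{p_i}$ gives $\sigma_k(\Phi)\ge a\sqrt{p_{\min}}$. ∎

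### C.3 Proof of Proposition 3

Since $T$ is bounded, $\sigma^2=\lim_{t\to\infty}2t^{-2}\log\mathbb Ee^{ty}$. The law of $(x_1,y)$ thus determines $\sigma$, and then $M_0$ and $M_1$.

The function $\mathcal LF_0=\prod_i(z-\mathrm i\eta_i)^{-\alpha_i}$ vanishes at infinity and is analytic off the disjoint rays $\mathrm i\eta_i+(-\infty,0]$. Deform the inversion contour into loops around these rays. By Watson's lemma for loop integrals [17, Ch. 4], each local term $(z-\mathrm i\eta_i)^{l-\alpha_i}$ contributes $e^{\mathrm it\eta_i}t^{\alpha_i-l-1}/\Gamma(\alpha_i-l)$ to an asymptotic expansion of $F_0$. Thus
$$M_0(t)\sim\sum_ie^{\mathrm it\eta_i}\,t^{\alpha_i-\alpha_0}\sum_{l\ge0}b_{il}t^{-l}\qquad(t\to\infty),\qquad b_{i0}\ne0.$$

Such an expansion is unique, because a nonzero finite sum of characters does not tend to zero. It determines $k$, the $\eta_i$, and the numbers $\alpha_0-\alpha_i$. These numbers sum to $(k-1)\alpha_0$, so they determine $\alpha$.

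Now $F_0$ and $F_1$ are known. The identity $F_1=K_1*F_0$ determines $K_1=\sum_i\alpha_iv_ie^{\mathrm it\eta_i}$. Since the frequencies are distinct, it determines every $\mu_i$. ∎
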